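# Exact Conditions for the Almost Sure Optimality of a Combined Classification Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Mojirsheibani's rule for combining classifiers, in which a training point votes if its vector of predictions nearly matches that of the new observation. For any number of tolerated disagreements, we find necessary and sufficient growth conditions for the rule to be guaranteed, almost surely, to do asymptotically as well as the best individual classifier. We also characterize the atomless distributions for which this guarantee holds. The main tool is a finite-sample bound of optimal order that requires no data splitting.

## 1. Introduction

In the $K$-class problem, $K\ge2$, one observes a vector $X\in\mathbb R^d$ and must guess its label $Y\in\mathcal K=\{0,\dots,K-1\}$. Write $\mu$ for the law of $X$, $B$ for its support, and $h=(h_0,\dots,h_{K-1})$ for the posterior probabilities $h_k(x)=\mathbf P\{Y=k\mid X=x\}$. The error $\mathrm{err}(g)=\mathbf P\{g(X)\ne Y\}$ of a classifier $g:B\to\mathcal K$ is minimized by the Bayes classifier $g_{\rm B}=\operatorname{argmax}_k h_k$.

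Let $T_n$ consist of the first $n$ terms of a sequence of independent copies $(X_i,Y_i)$ of $(X,Y)$. A rule $g_n$ built from $T_n$ is judged by $\mathrm{err}_n(g_n)=\mathbf P\{g_n(X)\neq Y\mid T_n\}$, or by its excess error
$$
\mathrm{ex}(g_n)=\mathrm{err}_n(g_n)-\mathrm{err}(g_{\rm B})=\int r_{g_n(x)}(x)\,\mu(dx),\qquad r_k=\max_jh_j-h_k .
$$
It is strongly consistent if $\mathrm{ex}(g_n)\to0$ a.s. Given rules $g_{n,1},\dots,g_{n,M}$, all trained on $T_n$, one seeks a combination $\psi_n$ with
$$
\limsup_{n\to\infty}\Big\{\mathrm{err}_n(\psi_n)-\min_{m}\mathrm{err}_n(g_{n,m})\Big\}\le0\quad\text{a.s.}\tag{1}
$$

Mojirsheibani [12] took a vote among the training points at which all $M$ predictions equal those at the new point. In [11] he tolerated up to $L$ disagreements among $M'$ designated classifiers. For $L=1$ he proved (1) when $M_n-M_n'\to\infty$, the cells cut out by the other classifiers shrink, and
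$$
K^{2M_n}\log\Delta_n=o(n).\tag{2}
$$
Here $\Delta_n$ is a shatter coefficient, and (2) is understood to include $K^{2M_n}=o(n)$. That theorem also assumes continuous posteriors, compact connected support, marginal densities and connected cells.

We replace (2) by the exact condition, for every $L=L_n$. For $L=1$ it reads
$$
K^{M_n}+M_n'\log\Delta_n=o(n).\tag{3}
$$
The assumptions on support, densities and connectedness disappear. Continuity is replaced by a weaker property, which is necessary when $\mu$ has no atoms. If $M'_n$ is bounded, no assumption on the distribution is needed, and shrinking cells can be replaced by the consistency of one classifier outside the designated group. For structured classifiers such as hyperplanes, $M_n$ may grow like a power of $n$, whereas (2) forces $M_n=O(\log n)$.

Combined prediction goes back at least to Wolpert [17], and aggregation by empirical risk is studied by Tsybakov [16]. Later work on rules of the present type includes Balakrishnan and Mojirsheibani [2], Biau et al. [4], Mojirsheibani and Kong [13], Mojirsheibani and Pouliot [14] and, closest to our rule, Cholaquidis et al. [5]. These papers split the sample and keep $M$ fixed. Without splitting, the theory of Lugosi and Nobel [8] covers partitions, hence $L=0$, but for $L\geq1$ the voting regions overlap. Bettinger, Portier and Saumard [3] give pointwise bounds for overlapping data-dependent regions, in which every region pays a full complexity term. In our bound the complexity is multiplied only by a local packing number, and we show that this factor is unavoidable.

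## 2. The Combined Classifier

Let $0\le L\le M'\le M$ be integers, which may depend on $n$. Call the first $M-M'$ classifiers *strict* and the others *relaxed*. Two vectors in $\mathcal K^M$ are *adjacent* if they agree in all strict coordinates and differ in at most $L$ relaxed ones. Every vector is adjacent to itself. For a map $W:B\to\mathcal K^M$ put
$$
S_W(x)=\{z\in B: W(z)\text{ is adjacent to }W(x)\}.
$$
Let $\widehat W=(g_{n,1},\dots,g_{n,M})$, assumed jointly measurable in the data and $x$, and call $S_n(x)=S_{\widehat W}(x)$ the *neighborhood* of $x$. The rule of [11] is
$$
\psi_n(x)=\operatorname*{argmax}_{k\in\mathcal K}\sum_{i=1}^n\mathbf I\{Y_i=k\}\,\mathbf I\{X_i\in S_n(x)\},
$$
with ties resolved by the smallest index.

Let $\Omega_n$ be the family of all maps $\widehat W$ that samples of size $n$ can produce. Three nonrandom numbers govern the rule.

* $\Delta_n$ is the maximum, over $x_1,\dots,x_n\in B$, of the number of patterns $(W(x_1),\dots,W(x_n))$ with $W\in\Omega_n$. This is the shatter coefficient of [11].
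* $\alpha_n$ is the largest number of pairwise nonadjacent vectors in the range of a single $W\in\Omega_n$.
* $\gamma_n$ is the largest number of such vectors that are all adjacent to one vector in the range of the same $W$.

Define $\alpha_n^\circ$ and $\gamma_n^\circ$ in the same way, with the range replaced by all of $\mathcal K^M$. These depend only on $K,M,M',L$. Clearly $1\le\gamma_n\le\alpha_n\le\alpha_n^\circ$ and $\gamma_n\le\gamma_n^\circ$.

**Remark A.** Let $A_K(m,r)$ be the largest size of a $K$-ary code of length $m$ with pairwise Hamming distances at least $r$. Then
$$
\alpha_n^\circ=K^{M-M'}A_K(M',L+1),\qquad \gamma_n^\circ\le A_K(M',L+1).
$$
For $L=0$ we have $\gamma_n^\circ=1$. For $L=1$ we have $\alpha_n^\circ=K^{M-1}$ and $\gamma_n^\circ=M'$. For $L\ge1$ and $r=\lceil L/2\rceil$,
$$
\binom{M'}r\Big/\binom Lr^2\le\gamma_n^\circ\le1+(K-1)^r\binom{M'}r .\tag{4}
$$
To prove (4), center the Hamming ball at the zero word. Two words of weight at most $L$ that share $r$ nonzero entries are within distance $L$. So are any two words of weight below $r$. This gives the upper bound. For the lower bound, greedily choose $L$-subsets of the coordinates with pairwise intersections of size less than $r$. Their indicator vectors are more than $L$ apart, and each choice eliminates at most $\binom Lr\binom{M'-r}{L-r}$ of the $\binom{M'}L$ subsets.

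## 3. Asymptotic Performance of $\psi_n$

We begin with a weighted form of the Caro–Wei bound for independent sets. Its first inequality appears in Mannor and Shamir [9]. The other two correspond to Aldaz's bound [1] for averaging operators.

**Lemma.** *Let $W\in\Omega_n$ and $S=S_W$, and let $\lambda,\kappa$ be finite measures on $B$. Then $\lambda(S(x))>0$ for $\lambda$-almost every $x$, and for all $z\in B$,*
$$
\text{(i) }\int\frac{\lambda(dx)}{\lambda(S(x))}\le\alpha_n,\qquad
\text{(ii) }\int_{S(z)}\frac{\lambda(dx)}{\lambda(S(x))}\le\gamma_n,\qquad
\text{(iii) }\int\frac{\kappa(S(x))}{\lambda(S(x))}\lambda(dx)\le\gamma_n\kappa(B).
$$

*Proof.* Positivity holds because $W$ has finitely many values. Let $U$ be the set of values $u$ with $w(u):=\lambda\{W=u\}>0$. For (ii), keep only those adjacent to $W(z)$. Let $m(u)$ be the total weight of the members of $U$ adjacent to $u$. The integral in (i) or (ii) is at most $\sum_{u\in U}w(u)/m(u)$.

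Select a vector minimizing $m$. The terms indexed by vectors adjacent to it sum to at most 1. Delete these vectors and recompute $m$, which can only increase the remaining terms. Repeat until nothing is left. The selected vectors are pairwise nonadjacent, which proves (i) and (ii). Since $z\in S(x)$ is equivalent to $x\in S(z)$, (iii) follows from (ii) and Fubini's theorem. ∎

We need some further notation. For vectors in $\mathbb R^K$, let $|\cdot|$ be the $\ell_1$ norm and $e_k$ the unit vectors. For a nonnegative vector $a$ write $[a]=a/|a|$, with $[0]=0$. If $\mu(E)>0$, let $p(E)$ be the vector of probabilities $\mathbf P\{Y=k\mid X\in E\}$. Put
$$
\widehat P(x)=\Big[\sum_{i=1}^ne_{Y_i}\mathbf I\{X_i\in S_n(x)\}\Big],\qquad \bar P(x)=p(S_n(x)),
$$
$$
Z_n=\int|\widehat P-\bar P|\,d\mu,\qquad b_n=\int|\bar P-h|\,d\mu .
$$

We say that *the neighborhoods shrink* if $\mu\{x:\operatorname{diam}S_n(x)\ge\delta\}\to0$ a.s. for every $\delta>0$.

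Let $\mathrm{gap}_j(p)=\max_kp_k-p_j$, which is 1-Lipschitz in $p$. Class $j$ is *excluded* on an open set $U\subset\mathbb R^d$ if
$$
\inf\{\mathrm{gap}_j(p(E)):E\subset U\text{ Borel},\ \mu(E)>0\}>0 .
$$
Let $O_j$ be the union of all such $U$. The distribution of $(X,Y)$ is *stable* if $\mu(\{r_j>0\}\setminus O_j)=0$ for every $j$. A continuity point of $h$ at which $r_j>0$ lies in $O_j$. Hence the distribution is stable whenever $h$ is continuous $\mu$-almost everywhere.

Finally, a classifier $f$ and a Borel set $G\subset B$ are *compatible* if $f(x)=f(z)$ whenever $x,z\in G$ and $z\in S_n(x)$. Put
$$
\eta_n=\inf\{\mathrm{ex}(f)+\mu(B\setminus G): f,G\text{ compatible}\}.
$$

Our main result asks that the sample be large relative to $\alpha_n$, and that $n/\gamma_n$ be large relative to the complexity of the individual classifiers.

**Theorem 1.** *Suppose that*

(a) $\alpha_n/n\to0$;

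(b) $\sum_n\Delta_n\exp(-\varepsilon n/\gamma_n)<\infty$ *for every $\varepsilon>0$.*

*Suppose also that one of the following holds:*

(c) *the neighborhoods shrink and the distribution is stable;*

(c′) $\sup_n\gamma_n<\infty$ *and $\eta_n\to0$ a.s.*

*Then $\psi_n$ is strongly consistent, and in particular (1) holds.*

*For every distribution, each of the following implies $\eta_n\to0$ a.s.:*

* *the neighborhoods shrink;*
* *some function of the strict classifiers, for example one of them, is strongly consistent;*
* *some $L_n+1$ of the classifiers all equal $g_{\rm B}$ outside a set whose $\mu$-measure tends to zero a.s.*

Theorem 1 rests on the following bounds.

**Theorem 2.** *For every distribution, every $n$ and every $\varepsilon>0$,*
$$
\mathbf P\Big\{Z_n>10\sqrt{K\alpha_n/n}+\varepsilon\Big\}\le\Delta_n^2\exp\Big(-\frac{n\varepsilon^2}{128\gamma_n}\Big),\tag{5}
$$
$$
\mathbf E\,\mathrm{ex}(\psi_n)\le\mathbf Eb_n+10\sqrt{\frac{K\alpha_n}n}+16\sqrt{\frac{\gamma_n\log\Delta_n}n},\tag{6}
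$$
$$
\mathrm{ex}(\psi_n)\le(K+1)\gamma_n\eta_n+\sqrt{K\gamma_nZ_n}.\tag{7}
$$

**Remark B.** Condition (b) is equivalent to $\gamma_n\log\Delta_n=o(n)$ together with $\sum_ne^{-\varepsilon n/\gamma_n}<\infty$ for all $\varepsilon>0$. Since $\gamma_n\le\alpha_n\le K^{M_n}$, condition (2) implies (a) and (b). Also, $S_n(x)$ lies in the cell of $x$ determined by the strict classifiers, so the hypotheses of [11] imply (c). Thus Theorem 1 contains the theorem of [11].

For $K=2$, $L=1$ and half-space classifiers, $\alpha_n=O(M_n^d)$, $\gamma_n\le M_n$ and $\log\Delta_n=O(M_n\log n)$; see [6] for these standard counts. So (a) and (b) hold whenever $M_n^d+M_n^2\log n=o(n)$.

If the classifiers are trained on a separate sample, Theorem 2 applies conditionally on that sample with $\Delta_n=1$. In that setting, [5, Theorem 1] requires $L<M/2$ and $M-L$ classifiers converging to $g_{\rm B}$. By (5) and (7), $L+1$ such classifiers suffice.

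**Remark C.** Some condition such as (c) or (c′) is needed even for (1). Let $M=M'=2$ and $L=1$. Let $\widehat W$ take the values $00,01,10$ with probabilities $0.4,0.3,0.3$, with corresponding labels $0,1,1$. Each individual classifier has error $0.3$, but $\mathrm{err}_n(\psi_n)\to1$.

**Proof of Theorem 2.** The first three steps combine the Vapnik–Chervonenkis ghost sample with a bound on the influence of each observation. Influence bounds of this kind go back to Stone [15], and were used with martingale concentration by Devroye and Krzyżak [7]. Here we evaluate the votes at the ghost points and normalize by pooled counts. The influence bound then holds deterministically, for all of $\Omega_n$ at once.

For nonnegative vectors $a,b$, not both zero,
$$
|[a]-[b]|\le\frac{2|a-b|}{\max(|a|,|b|)}\le\frac{4|a-b|}{|a|+|b|}.\tag{8}
$$
When $|b|\ge|a|$, this follows by inserting $a/|b|$ between $[a]$ and $[b]$.

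*STEP 1. The ghost sample.* Let $(X_i',Y_i')_{i\le n}$ be an independent copy of $T_n$. Put
$$
N(x)=\sum_ie_{Y_i}\mathbf I\{X_i\in S_n(x)\},\qquad N'(x)=\sum_ie_{Y'_i}\mathbf I\{X'_i\in S_n(x)\},
$$
$$
R=\frac1n\sum_{j=1}^n\big|[N(X_j')]-[N'(X_j')]\big| .
$$
Condition on $T_n$ and on $X'_j=x$. Let $q=\mu(S_n(x))$ and $m=1+(n-1)q\ge nq$. The vector $N'(x)-m\bar P(x)$ is $e_{Y'_j}-\bar P(x)$ plus a centered vector whose $k$th coordinate has variance at most $(n-1)q\bar P_k(x)$. By the Cauchy–Schwarz inequality, its expected norm is at most
$$
2+\sqrt{K(n-1)q}\le\sqrt{(4+K)m}\le\sqrt{3Km}.
$$
By (8), the conditional mean of $|[N'(x)]-\bar P(x)|$ is therefore at most $2\sqrt{3K/(nq)}$. Integrate over $x$, using Jensen's inequality and part (i) of the Lemma. The triangle inequality then gives
$$
Z_n\le\mathbf E(R\mid T_n)+2\sqrt{3K\alpha_n/n}.\tag{9}
$$

*STEP 2. Random exchanges for a fixed map.* Fix both samples, and let $\lambda$ be the counting measure of their $2n$ feature vectors, with multiplicities. Fix $W\in\Omega_n$ and write $S=S_W$. For independent uniform signs $\sigma_1,\dots,\sigma_n$ put
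$$
\xi_i(x)=e_{Y_i}\mathbf I\{X_i\in S(x)\}-e_{Y'_i}\mathbf I\{X'_i\in S(x)\},\qquad
F_W(\sigma)=\int\frac{|\sum_i\sigma_i\xi_i(x)|}{\lambda(S(x))}\,\lambda(dx).
$$
The squares of all coordinates of all the $\xi_i(x)$ sum to at most $\lambda(S(x))$. Hence $\mathbf E_\sigma|\sum_i\sigma_i\xi_i(x)|\le\sqrt{K\lambda(S(x))}$, and part (i) of the Lemma gives
$$
\mathbf E_\sigma F_W\le\sqrt{2nK\alpha_n}.
$$

Let $J(z)=\int_{S(z)}\lambda(dx)/\lambda(S(x))$. Then $J\le\gamma_n$ by part (ii), and $\int J\,d\lambda=2n$ by Fubini's theorem. Changing $\sigma_i$ changes $F_W$ by at most $d_i=2J(X_i)+2J(X_i')$. Since $d_i\le4\gamma_n$ and $\sum d_i=4n$, we have $\sum d_i^2\le16n\gamma_n$.

The bounded differences inequality [10], in the form $\mathbf Ee^{s(F-\mathbf EF)}\le\exp(s^2\sum d_i^2/8)$, now gives for $t>0$
$$
\mathbf E_\sigma\exp(4tF_W/n)\le\exp\big(4t\sqrt{2K\alpha_n/n}+32t^2\gamma_n/n\big).\tag{10}
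$$

*STEP 3. Proof of (5) and (6).* Exchange the $i$th observations of the two samples whenever $\sigma_i=-1$. Retrain the classifiers on the new first sample, and let $R^\sigma$ be the resulting value of $R$. It has the same law as $R$.

The exchanges leave $\lambda$ unchanged, and the retrained map lies in $\Omega_n$. Apply (8) and extend the sum defining $R^\sigma$ to all $2n$ points. This gives
$$
R^\sigma\le\frac4n\max_{W\in\Omega_n}F_W(\sigma).
$$
The function $F_W$ depends on $W$ only through its values at these points, so there are at most $\Delta_n^2$ distinct functions in the maximum. By (9), Jensen's inequality, (10) and $2\sqrt3+4\sqrt2<10$,
$$
\mathbf E\exp\big\{t\big(Z_n-10\sqrt{K\alpha_n/n}\big)\big\}\le\Delta_n^2\exp(32t^2\gamma_n/n).
$$
Markov's inequality with $t=n\varepsilon/(64\gamma_n)$ proves (5). Jensen's inequality and optimization over $t$ give
$$
\mathbf EZ_n\le10\sqrt{K\alpha_n/n}+16\sqrt{\gamma_n\log\Delta_n/n}.
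$$
Since $\psi_n(x)$ maximizes $\widehat P_k(x)$, we have $r_{\psi_n(x)}(x)\le|\widehat P(x)-h(x)|$. Thus $\mathrm{ex}(\psi_n)\le b_n+Z_n$, and (6) follows.

*STEP 4. Proof of (7).* Fix the data and a compatible pair $f,G$. Put $\zeta=|\widehat P-\bar P|$ and $G_k=G\cap\{\psi_n=k\}$, and define
$$
\nu_k(dz)=r_k(z)\mu(dz),\qquad\kappa(dz)=\big(r_{f(z)}(z)+\mathbf I\{z\notin G\}\big)\mu(dz).
$$
Let $x\in G_k$ and $S=S_n(x)$, with $\nu_k(S)>0$. Since $\widehat P_k(x)\ge\widehat P_{f(x)}(x)$,
$$
\nu_k(S)-\nu_{f(x)}(S)=\mu(S)\big(\bar P_{f(x)}(x)-\bar P_k(x)\big)\le\mu(S)\zeta(x).
$$
Compatibility gives $\nu_{f(x)}(S)\le\kappa(S)$. For nonnegative numbers, $1\le a+b$ implies $1\le a+\sqrt b$. Therefore
$$
1\le\frac{\kappa(S)}{\nu_k(S)}+\sqrt{\zeta(x)\frac{\mu(S)}{\nu_k(S)}} .
$$
Integrate over $G_k$ with respect to $\nu_k$. By the Cauchy–Schwarz inequality, two applications of part (iii), and $\nu_k\le\mu$,
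$$
\nu_k(G_k)\le\gamma_n\kappa(B)+\Big(\gamma_n\int_{G_k}\zeta\,d\mu\Big)^{1/2}.
$$
Now $\mathrm{ex}(\psi_n)\le\mu(B\setminus G)+\sum_k\nu_k(G_k)$ and $\kappa(B)=\mathrm{ex}(f)+\mu(B\setminus G)$. Summing over $k$ and taking the infimum over $f,G$ proves (7). ∎

**Proof of Theorem 1.** By (a), (b), (5) and the Borel–Cantelli lemma, $Z_n\to0$ a.s. Under (c′) the conclusion follows from (7).

Assume (c). Fix $j$ and a compact set $C\subset O_j$. By compactness there is $\delta>0$ such that $\mathrm{gap}_j(p(E))\ge\delta$ whenever $\mu(E)>0$ and $E$ lies in a ball of radius $\delta$ centered in $C$. If $\psi_n(x)=j$, then $\mathrm{gap}_j(\widehat P(x))=0$. So for almost every such $x\in C$, either $\operatorname{diam}S_n(x)\ge\delta$ or $|\widehat P(x)-\bar P(x)|\ge\delta$. Hence
$$
\mu(C\cap\{\psi_n=j\})\le\mu\{x:\operatorname{diam}S_n(x)\ge\delta\}+Z_n/\delta\to0\quad\text{a.s.}
$$
Exhaust each $O_j$ by countably many compact sets. By stability,
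$$
\mathrm{ex}(\psi_n)\le\sum_j\mu(O_j\cap\{\psi_n=j\})\to0\quad\text{a.s.}
$$

It remains to check the three criteria for $\eta_n\to0$. Suppose the neighborhoods shrink. Take compact sets $C_k\subset\{g_{\rm B}=k\}$ of total measure at least $1-\varepsilon$, and $\delta>0$ smaller than their mutual distances. Then $g_{\rm B}$ is compatible with $\{x\in\bigcup C_k:\operatorname{diam}S_n(x)<\delta\}$, so $\limsup\eta_n\le\varepsilon$ a.s.

For the second criterion, a function of the strict classifiers is compatible with $G=B$. For the third, $g_{\rm B}$ is compatible with the set on which the given $L+1$ classifiers all equal it. ∎

## 4. Necessity of the Conditions

The conditions above are exact as guarantees over all choices of the individual classifiers. A particular choice may of course succeed without them.

**Theorem 3.** *Fix $K\ge2$, $d\ge1$, and integer sequences $0\le L_n\le M_n'\le M_n$ and $D_n\ge1$ with $M_n-M_n'\to\infty$. Call a system of classifiers with these parameters admissible if $\Delta_n\le D_n$ and its neighborhoods shrink.*

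(a) *Property (1) holds for all stable distributions and all admissible systems if and only if*
$$
\alpha_n^\circ/n\to0\quad\text{and}\quad\sum_nD_n\exp(-\varepsilon n/\gamma_n^\circ)<\infty\ \text{ for every }\varepsilon>0.\tag{11}
$$
*If (11) fails, there is a counterexample with $X$ uniform on $[0,1]^d$ and $h$ constant.*

(b) *Property (1) holds for all distributions and all admissible systems if and only if (11) holds and $\sup_n\gamma_n^\circ<\infty$.*

**Corollary.** *For fixed $L\ge1$, condition (11) is equivalent to*
$$
K^{M_n-M_n'}A_K(M_n',L+1)+(M_n')^{\lceil L/2\rceil}\log D_n=o(n).
$$
*For $L=1$ this is (3), with $D_n$ in place of $\Delta_n$.*

*Proof.* Repetition codes give $A_K(M',L+1)\ge K^{\lfloor M'/(L+1)\rfloor}$. So $\alpha_n^\circ=o(n)$ implies $M_n'=O(\log n)$, and then $\sum e^{-\varepsilon n/\gamma_n^\circ}<\infty$ by (4). The claim follows from (4) and the equivalence at the start of Remark B. ∎

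**Theorem 4.** *Let $\mu$ have no atoms. Property (1) holds for every system with shrinking neighborhoods that satisfies (a) and (b) of Theorem 1 if and only if the distribution is stable.*

The last result shows that, for fixed $K$, both square-root terms in (6) have the right order.

**Theorem 5.** *There is a universal constant $c>0$ with the following property. For all $n,D\ge1$ and all $K,M,M',L$ with $M-M'\ge2$, there are a distribution and classifiers with $\Delta_n\le D$, $b_n=0$ and $g_{n,1}=g_{\rm B}$, such that*
$$
\mathbf E\,\mathrm{ex}(\psi_n)\ge c\min\Big\{1,\ \sqrt{\frac{\alpha_n^\circ}{Kn}}+\sqrt{\frac{\gamma_n^\circ\log D}n}\Big\}.
$$

**Proof of Theorems 3 and 5.** Sufficiency in Theorem 3 follows from Theorem 1. By Fatou's lemma, (1) fails whenever
$$
\limsup_n\mathbf E\{\mathrm{ex}(\psi_n)-\mathrm{ex}(g_{n,1})\}>0.\tag{12}
$$

Let $X$ be uniform on $[0,1]^d$ and write $\gamma=\gamma_n^\circ$. The $K^s$ *boxes of order $s$* are obtained by $s$ successive subdivisions into $K$ equal slices, cycling through the coordinate directions. Their diameters tend to zero as $s\to\infty$. In Theorem 3, use constant classifiers for the finitely many $n$ with $M_n-M_n'<2$.

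In Steps 1 to 4, $Y$ is independent of $X$, with $\mathbf P\{Y=1\}=\frac12+t$ and $\mathbf P\{Y=0\}=\frac12-t$. Then $b_n=0$, $g_{\rm B}\equiv1$ and $\mathrm{ex}(\psi_n)=2t\,\mu\{\psi_n=0\}$.

*STEP 1. Many separate cells.* Let $g_{n,1}\equiv1$, and let the other strict classifiers encode the box of order $M-M'-1$. Cut each box into $A_K(M',L+1)$ cells of equal volume. On these cells, let the relaxed classifiers take the words of an optimal code. There are $a=\alpha_n^\circ/K$ cells in all, and the neighborhood of a point is its own cell.

Let $0<t\le\frac18\min(1,\sqrt{a/n})$. With fair labels, a given cell receives class 0 with probability at least $1/2$. The Kullback–Leibler divergence between the fair and the actual laws of the data in that cell is
$$
-\frac n{2a}\log(1-4t^2)\le\frac{4t^2n}{a}\le\frac1{16}.
$$
By Pinsker's inequality, the actual probability is at least $1/4$. So $\mathbf E\,\mathrm{ex}(\psi_n)\ge t/2$.

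This gives the first term in Theorem 5. If $\alpha_n^\circ/n\not\to0$, one fixed $t>0$ works for infinitely many $n$, and (12) holds.

*STEP 2. Hubs and leaves.* Choose $u_0,u_1,\dots,u_\gamma\in\mathcal K^{M'}$ such that $u_1,\dots,u_\gamma$ are within Hamming distance $L$ of $u_0$ and more than $L$ from each other. Suppose each box of order $s\le M-M'-2$ is divided into a *hub*, $\gamma$ *leaves* and a *remainder*. Define the classifiers as follows.

* The relaxed classifiers equal $u_i$ on the $i$th leaf and $u_0$ off the leaves.
* $g_{n,1}\equiv1$.
* One strict classifier is the indicator of the remainders, $s$ others encode the box, and any further ones are constant.

The neighborhood of a point in a leaf is then the union of that leaf and the hub of its box. Every neighborhood lies in one box.

*STEP 3. The second term in Theorem 5.* Let $v=\min(\lfloor\log_2D\rfloor,\lfloor n/(2\gamma)\rfloor)$. If $v=0$, then either $D=1$ or $n<2\gamma\le a$, and Step 1 suffices. Otherwise put $\ell=n/(2\gamma v)\ge1$ and $t=2^{-13}\ell^{-1/2}$.

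Use Step 2 with $s=0$ and leaves of volume $1/(2\gamma)$. Outside the leaves fix $v$ disjoint pieces of volume $\ell/n$. Let the hub be the union of those pieces in which the sample has more zeros than ones. Then $\Delta_n\le2^v\le D$.

Generate the labels by first drawing fair labels and then, independently with probability $2t$, resetting each to 1. Let $V_j$ be the number of zeros minus the number of ones in piece $j$ before resetting. It is symmetric, with $\mathbf EV_j^2=\ell$ and $\mathbf EV_j^4\le\ell+3\ell^2\le4\ell^2$. Hölder's inequality gives $\mathbf E|V_j|\ge\sqrt\ell/2$. So $U=\sum_j\max(V_j,0)$ satisfies
$$
\mathbf EU\ge v\sqrt\ell/4,\qquad\mathbf EU^2\le v^2\ell/2.
$$
By the Paley–Zygmund inequality, $\mathbf P\{U\ge v\sqrt\ell/8\}\ge1/32$.

Let $V_0$ be the corresponding difference in a given leaf. Given the features, $V_0$ is symmetric and independent of $U$. Hence $\mathbf P\{V_0+U\ge v\sqrt\ell/8\}\ge1/64$.

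Let $Q$ be the number of resets in this leaf and in the $v$ pieces. After resetting, the lead of class 0 in the leaf's vote is at least $V_0+U-2Q$. Since $\mathbf EQ=4t\ell v$, Markov's inequality gives
$$
\mathbf P\{2Q>v\sqrt\ell/8\}\le64t\sqrt\ell=1/128.
$$
So each leaf receives class 0 with probability at least $1/128$, and
$$
\mathbf E\,\mathrm{ex}(\psi_n)\ge t/128=2^{-20}\sqrt{2\gamma v/n}\ge2^{-20}\min(\gamma\log D/n,\,1/2)^{1/2}.
$$
Taking the better of this example and that of Step 1 proves Theorem 5.

*STEP 4. The series in (11).* By Step 1 we may assume $\alpha_n^\circ=o(n)$, so that $n/\gamma\to\infty$. Suppose the series diverges for some $\varepsilon$, which we may take in $(0,1]$. Put $t=\varepsilon/32$ and $\pi=16t/\gamma\le1/2$. Choose $s_n\to\infty$ with $s_n\le M_n-M_n'-2$ and
$$
\ell_n:=n/(2K^{s_n}\gamma)\to\infty.
$$

Divide one half of each box of order $s_n$ into $\gamma$ leaves of equal volume. Cut the other halves into finitely many pieces of volume at most $n^{-3}$. Let $H$ be a random union of pieces, each included independently with probability $\pi$, and let the hubs be the intersections of $H$ with the boxes. Call $H$ *bad* if the resulting rule gives class 0 to at least half of the leaves. In that case $\mathrm{ex}(\psi_n)\ge t/2$.

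Obtain $H^*$ from $H$ by removing every piece that contains a sample point labeled 1. Given $T_n$, the event $\{H=H^*\}$ is independent of $H^*$ and has probability at least $(1-\pi)^n\ge e^{-\varepsilon n/\gamma}$. Thus
$$
\beta_n:=\mathbf P\{H\text{ is bad}\mid T_n\}\ge e^{-\varepsilon n/\gamma}\,\mathbf P\{H^*\text{ is bad}\mid T_n\}.
$$

With probability at least $1-1/n$, no piece contains two sample points. So the number of sample points in a given hub of $H^*$ is, up to $o(1)$ in total variation, binomial with mean $\pi(\frac12-t)\gamma\ell_n\ge7t\ell_n$. All these points are labeled 0. In a given leaf, the lead of class 1 has mean $2t\ell_n$ and variance at most $\ell_n$. By Chebyshev's inequality, under $H^*$ each leaf receives class 0 with probability tending to 1, uniformly over the leaves. Hence $\mathbf P\{H^*\text{ is bad}\}\to1$, and the events
$$
E_n=\{\beta_n\ge\tfrac12e^{-\varepsilon n/\gamma}\}
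$$
have probability tending to 1.

For each $n$ draw $D_n$ independent copies of $H$, independently across $n$ and of the data. Let the classifiers use the first bad copy if there is one, and the first copy otherwise. Put $w_n=\min(1,D_ne^{-\varepsilon n/\gamma})$, so that $\sum w_n=\infty$. Given the whole data sequence, the events that a bad copy exists at time $n$ are independent, with probabilities
$$
1-(1-\beta_n)^{D_n}\ge\tfrac12\min(1,D_n\beta_n)\ge\tfrac14w_n\mathbf I\{E_n\}.
$$
The ratio $\sum_{n\le N}w_n\mathbf I\{E_n\}/\sum_{n\le N}w_n$ tends to 1 in $L^1$, hence a.s. along a subsequence. So $\sum w_n\mathbf I\{E_n\}=\infty$ a.s. By the second Borel–Cantelli lemma, $\mathrm{ex}(\psi_n)\ge t/2$ infinitely often, a.s.

By Fubini's theorem, we can fix all the copies so that this remains true for almost every data sequence. Then $\Omega_n$ has at most $D_n$ members, the system is admissible, and (1) fails. This proves Theorem 3(a).

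*STEP 5. Unbounded $\gamma_n^\circ$.* Assume (11) and $\sup\gamma_n^\circ=\infty$. Let $V$ be a dense open subset of the cube with volume at most $1/2$, and let $Y=\mathbf I\{X\notin V\}$. Choose $n_1<n_2<\cdots$ such that at $n=n_s$,
$$
M_n-M_n'\ge s+2,\qquad\gamma\ge s,\qquad n/(K^s\gamma)\ge s,
$$
and $V$ meets every box of order $s$ in volume at least $2/(K^s\gamma)$.

At $n=n_s$ use Step 2 with boxes of order $s$. In each box take a hub inside $V$ of volume $2/(K^s\gamma)$, and divide the part outside $V$ into $\gamma$ leaves of equal volume. Change $g_{n,1}$ to 0 on the remainders, so that $\mathrm{ex}(g_{n,1})=2/\gamma\le2/s$.

The number of zeros in a hub is binomial with mean $2n/(K^s\gamma)\ge2s$. The number of ones in a leaf is binomial with at most half that mean. By Chebyshev's inequality, each leaf receives class 0 with probability tending to 1, uniformly over the leaves. The leaves have total volume at least $1/2$, so (12) holds.

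For all other $n$ use the classifiers of Step 1. The system has $\Delta_n=1$ and is admissible. This proves Theorem 3(b). ∎

**Proof of Theorem 4.** Sufficiency is part of Theorem 1. Suppose the distribution is not stable. Then there are classes $j,k_0$, a number $t>0$ and a bounded Borel set $F$ with $\mu(F)>0$, such that $F\cap O_j=\emptyset$, and $g_{\rm B}=k_0$ and $r_j\ge t$ on $F$. We construct nonrandom classifiers with $L=1$.

For each large integer $s$, take a cubic grid of side $1/s$ whose walls are $\mu$-null. Keep the $q=q_s$ open cubes that meet the ball of radius $s$ about the origin. If a cube $Q$ meets $F$, then $j$ is not excluded on $Q$. So there is $E_Q\subset Q$ with $\mu(E_Q)>0$ and $\mathrm{gap}_j(p(E_Q))\le s^{-2}$. Choose $n=n_s>n_{s-1}$ so large that
$$
s^4/n\le\min_Q\mu(E_Q),\qquad n\ge s^9(K+2)(q+1).
$$

By Lyapunov's theorem, the range of a finite atomless vector measure is convex. We can therefore shrink each $E_Q$ to a hub of measure $s^4/n$ without changing $p(E_Q)$. The hubs have total measure at most $1/s$. Divide the rest of $F\cap Q$ into at most $1+n\mu(Q)/s$ leaves, each of measure at most $s/n$.

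Let $g_{n,1}$ equal $k_0$ on the hubs and $g_{\rm B}$ elsewhere, so that $\mathrm{ex}(g_{n,1})\le1/s$. Further strict classifiers record the cube, with one extra value for points outside the cubes, and whether the point lies in the union of the hubs and leaves. The relaxed classifiers are the indicators of the individual leaves. Again the neighborhood of a point in a leaf is that leaf together with its hub. The map $\widehat W$ has at most $n/s+(K+2)(q+1)\le2n/s$ values, so $\gamma_n\le\alpha_n\le2n/s$.

For $n_s<n<n_{s+1}$, record only the cube and use one constant relaxed classifier. Then $\gamma_n=1$ and $\alpha_n\le q+1\le n/s$. Use constant classifiers for the initial values of $n$. Since $\Delta_n=1$ throughout, conditions (a) and (b) hold, and the neighborhoods shrink.

Now let $n=n_s$, fix a hub, and write $p=p(E_Q)$. The class counts in this hub are within total variation distance $s^8/n\le1/s$ of independent Poisson variables $N_k$ with means $s^4p_k$. For large $s$ we have $p_j\ge1/(2K)$. By the central limit theorem, there is $c_K>0$, depending only on $K$, such that for large $s$
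$$
\mathbf P\{N_j\ge s^4p_j+4s^2\}\ge c_K.
$$
By Chebyshev's inequality, with probability at least $3/4$ we have $N_k\le s^4p_k+2s^2$ for all $k\neq j$. These two events are independent, and together they give $N_j-N_k\ge s^2$ for all $k\ne j$.

A given leaf contains fewer than $s^2$ sample points with probability at least $1-1/s$. So it receives class $j$ with probability at least $3c_K/4-2/s$. Consequently
$$
\liminf_{s\to\infty}\mathbf E\,\mathrm{ex}(\psi_{n_s})\ge\tfrac34c_K\,t\,\mu(F)>0,
$$
and (12) holds. ∎
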